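\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\modelsa}{\models_{\mathrm{a}}}
\newcommand{\ol}[1]{\overline{#1}}

\title{An abstract fixed-point theorem for clausal formula equations with few minimal solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hetzl and Kloibhofer proved that one least fixed-point formula defines the least solution of a Horn formula equation in every model abstraction in which there is a solution. Allowing parameters and nested fixed points, we replace the Horn restriction by a necessary and sufficient condition. For any finite set of constrained clauses, either finitely many least fixed-point formulas with parameters define all minimal solutions in all abstractions, or some abstraction of a countable structure has continuum many minimal solutions. For several predicate variables, the second alternative uses abstractions which treat these variables jointly. We also prove a fixed-point theorem for formula equations of arbitrary first-order shape, assuming that in every abstraction there are finitely many solutions such that each solution contains one of them.
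\end{abstract}

\section{Introduction}

Many questions in computational logic ask for relations that satisfy a given first-order condition $\psi(X)$. Such a question is expressed by a \emph{formula equation} $\exists X\,\psi$. Formula equations underlie both Ackermann's work on the elimination problem~\cite{Ackermann} and program verification by constrained Horn clauses~\cite{Bjorner}.

Hetzl and Kloibhofer~\cite{HK} study them in \emph{model abstractions}. Here predicate variables and fixed points take their values in an abstract domain in the sense of~\cite{Cousot}, for instance the affine subspaces of $\mathbb{Q}^k$. Their main theorem assigns to every finite set $\psi$ of constrained Horn clauses a least fixed-point formula $\mu$ with two properties. In every abstraction, $\exists X\,\psi$ is equivalent to $\psi[X\backslash\mu]$, and $\mu$ is contained in every solution. In standard semantics, van Benthem~\cite{vanBenthem} had obtained fixed-point definitions for all first-order conditions whose solutions are closed under intersection.

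Neither result covers the following equation over a directed graph:
\begin{equation}\tag{*}
\begin{split}
\exists X\,\big(&X(a)\land\neg X(b)\land\forall u,v,u',v'\,(E(u,v)\land E(u',v')\land{}\\
&(u,v)\neq(u',v')\land X(u)\land X(u')\to X(v)\lor X(v'))\big).
\end{split}
\end{equation}
It asks for a set that separates $a$ from $b$ and has at most one outgoing edge. Its solutions are not closed under intersection, and there may be infinitely many minimal ones. Nevertheless each minimal solution is a least fixed point, namely the set of vertices reachable from $a$ after deleting at most one edge. That edge serves as a parameter.

Such a description cannot exist when there are more minimal solutions than parameters. We show that, for clause sets under abstract semantics, this is the only obstruction. Throughout, the language is countable and fixed-point operators may be nested. Our contributions are as follows.
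\begin{enumerate}
\item For an arbitrary finite set of constrained clauses, the minimal solutions are uniformly definable with parameters in FO[LFP] if and only if every abstraction of a countable structure has fewer than $2^{\aleph_0}$ of them (Theorem~\ref{thm.main}). This is further equivalent to a combinatorial condition, \emph{finite splitting height}, and to the uniform parameter-free definability of the intersection of all solutions.
\item For arbitrary first-order $\psi$, suppose that in every abstraction there are finitely many solutions such that each solution contains one of them. Then $\exists X$ can be eliminated in FO[LFP], and the minimal solutions are FO[LFP]-definable with parameters (Theorem~\ref{thm.finite}).
\item In the first result, nesting is unnecessary for clauses with at most two positive literals, and it is necessary in general for three.
\end{enumerate}
With one predicate variable, these statements hold for the abstractions of~\cite{HK}. With several, we also admit abstract domains that are not products. The definability conclusions then hold in particular for the abstractions of~\cite{HK}, while the conditions on the number of solutions refer to the larger class.

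Section~\ref{sec.prelim} fixes the semantics and Section~\ref{sec.feq} introduces splitting height. The main theorem is stated and proved in Section~\ref{sec.main}. Section~\ref{sec.general} treats arbitrary formula equations, Section~\ref{sec.classes} considers particular clause classes, and Section~\ref{sec.related} discusses earlier work.

\section{Preliminaries}\label{sec.prelim}

\subsection{Notations}

We fix a countable language $\calL$ with equality and an $\calL$-theory $T$, possibly empty. A \emph{structure} is a model of $T$. We use compactness, the L\"owenheim--Skolem theorem, elementary chains and the existence of $\omega$-saturated models, see~\cite{CK}.

We write $X$ for a tuple $X_1,\dots,X_n$ of predicate variables of arities $k_1,\dots,k_n$. The set of \emph{atoms} of a structure $\calM$ is the disjoint union
\[
\Omega=M^{k_1}\sqcup\dots\sqcup M^{k_n},
\]
so a value of $X$ is a subset of $\Omega$. The letters $x,z,f$ range over atoms. This is only a notational device. A formula with free atom variables is a finite family of ordinary formulas, one for each choice of summands, and a quantifier over atoms is a finite disjunction or conjunction of blocks of ordinary quantifiers. Inside formulas, expressions such as $Y\cup\{x\}$ abbreviate their first-order definitions. A set \emph{meets} $F$ if its intersection with $F$ is nonempty, and it \emph{avoids} $F$ otherwise.

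\subsection{Model abstractions and fixed-point logic}

A \emph{closure system} on a set is a family of subsets that contains the whole set and is closed under arbitrary intersections. Its members are called \emph{closed}, and $\cl(A)$ is the least closed superset of $A$.

\begin{definition}
An \emph{abstraction} of $\calM$ assigns to each nonempty finite sequence of arities $l_1,\dots,l_r$ a closure system on $M^{l_1}\sqcup\dots\sqcup M^{l_r}$. It is \emph{componentwise} if a tuple of relations is closed exactly when each of its components is. We write $G$ for the closure system on $\Omega$.
\end{definition}

The logic FO[LFP] extends first-order logic by simultaneous fixed points $[\lfp_{Y,x}\,\theta](z)$. Here $Y$ is a tuple of predicate variables occurring only positively in the FO[LFP] formula $\theta$, which may have further free individual and predicate variables. Put $\Theta(Y)=\{x\mid\theta(Y,x)\}$ and call $Y$ \emph{prefixed} if $\Theta(Y)\subseteq Y$. In an abstraction, $[\lfp_{Y,x}\,\theta]$ denotes the least closed prefixed set. By induction on formulas, truth is monotone in variables that occur only positively. Hence $\Theta$ is monotone, intersections of prefixed sets are prefixed, and this least set exists.

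The quantifier blocks $\exists X$ and $\forall X$ range over $G$. We write $\modelsa\theta$ if $\theta$ holds in all abstractions of all structures. Standard semantics is the case in which all sets are closed.

\begin{remark}
The model abstractions of~\cite{HK} are given by Galois connections $(\alpha_k,\gamma_k)$ between the power set of $M^k$ and a lattice. The image of $\gamma_k$ is a closure system, and every closure system arises in this way. Moreover, $\alpha\Theta\gamma(v)\sqsubseteq v$ holds iff $\gamma(v)$ is prefixed. So these are exactly our componentwise abstractions, with the same meaning of $\lfp$. The formal definition in~\cite{HK} takes $\theta$ to be first-order. We call formulas with this restriction \emph{unnested}.
\end{remark}

Over a countable structure, a formula inspects only a small part of an abstraction.

\begin{lemma}\label{lem.query}
Fix an abstraction of a countable structure $\calM$, an FO[LFP] formula and values for its free variables. There is a countable set $Q$ of tuples of relations such that the formula has the same truth value in every abstraction of $\calM$ whose closure operators agree with the given ones on $Q$.
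\end{lemma}
\begin{proof}
We use induction on the formula. Atomic formulas need $Q=\emptyset$, and connectives and first-order quantifiers need countable unions. For $[\lfp_{Y,x}\,\theta]$ consider the stages
\[
Y_\xi=\cl\Big(\bigcup_{\zeta<\xi}\Theta(Y_\zeta)\Big).
\]
They increase and lie in every closed prefixed set. Since $\calM$ is countable, $Y_\lambda=Y_{\lambda+1}$ for a countable ordinal $\lambda$, and $Y_\lambda$ is then the least closed prefixed set. Put into $Q$ the arguments of $\cl$ for $\xi\le\lambda+1$, together with the sets supplied by the induction hypothesis for $\theta(Y_\zeta,x)$, for all $\zeta\le\lambda$ and all $x$. An abstraction that agrees on $Q$ has the same stages up to $\lambda+1$.
\end{proof}

\section{Formula equations}\label{sec.feq}

\subsection{Clausal formula equations}

A \emph{formula equation} is a sentence $\exists X\,\psi$ with $\psi$ first-order. We use the word solution semantically. A \emph{solution} in $\calM$ is a set $S\subseteq\Omega$ with $\calM\models\psi(S)$. In an abstraction, an \emph{abstract solution} is a closed solution, and it is \emph{minimal} if no proper subset is an abstract solution.

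\begin{definition}
A \emph{constrained clause} has the form
\[
\forall\ol y\,\Big(\gamma\land\bigwedge_{i=1}^{m}X(t_i)\to\bigvee_{j=1}^{k}X(s_j)\Big),\qquad m,k\ge0,
\]
where $\gamma$ is a first-order $\calL$-formula and each $X(t_i)$, $X(s_j)$ is one of the predicate variables applied to terms. It is \emph{Horn} if $k\le1$ and \emph{dual-Horn} if $m\le1$. A formula equation $\exists X\,\psi$ is \emph{clausal} if $\psi$ is a finite conjunction of constrained clauses.
\end{definition}

Each value of $\ol y$ satisfying $\gamma$ yields an \emph{instance} $B\to F$, where $B$ and $F$ are the finite sets of atoms denoted by the $t_i$ and the $s_j$. A set satisfies this instance unless it contains $B$ and avoids $F$. The solutions are the sets satisfying all instances, so propositional compactness applies to them.

\begin{lemma}\label{lem.minimal}
Every abstract solution of a clausal formula equation contains a minimal one.
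\end{lemma}
\begin{proof}
If all members of a nonempty chain meet a finite set $F$, then so does their intersection. Hence the intersection of a nonempty chain of abstract solutions is an abstract solution, and Zorn's lemma applies.
\end{proof}

We also need clauses with more general bodies.

\begin{definition}
An \emph{extended clause} has the form
\[
\forall f_1\dots f_k\,\big(\varphi(X,\ol f)\to X(f_1)\lor\dots\lor X(f_k)\big),\qquad k\ge0,
\]
where $\varphi$ is first-order and contains $X$ only positively. Given a set $\Delta$ of extended clauses, $Y\subseteq\Omega$ \emph{triggers} $F$ in $\Delta$ if $\varphi(Y,\ol f)$ holds for some clause of $\Delta$ and some $\ol f$ with $F=\{f_1,\dots,f_k\}$.
\end{definition}

Triggering is monotone in $Y$, and $Y$ satisfies $\Delta$ iff it meets every set it triggers. We regard a constrained clause as the extended clause with body $\exists\ol y\,(\gamma\land\bigwedge_iX(t_i)\land\bigwedge_jf_j=s_j)$. Then $Y$ triggers $F$ iff there is an instance $B\to F$ with $B\subseteq Y$.

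\subsection{Splitting trees}

Let $\exists X\,\psi$ be clausal. A \emph{condition} is a pair $q=(P,N)$ of finite sets of atoms. A set \emph{realises} $q$ if it contains $P$ and avoids $N$. Unions of conditions are taken componentwise.

\begin{definition}
A \emph{labelled tree} of height $h\le\omega$ in $\calM$ assigns to each binary word $s$ of length less than $h$ an instance $B_s\to F_s$ and sets $F_s^0,F_s^1$ with union $F_s$. For a finite word $t$ of length at most $h$, let $q_t$ be the union of the conditions $(B_s,F_s^i)$ over all prefixes $si$ of $t$. The tree is a \emph{splitting tree} if each $q_t$ is realised by a solution in $\calM$.

The equation has \emph{finite splitting height} if there is a finite $h$ such that no structure has a splitting tree of height $h$.
\end{definition}

This definition does not mention abstractions. In a splitting tree, neither $F_s^0$ nor $F_s^1$ can equal $F_s$, because no solution realises $(B_s,F_s)$. In particular, a Horn formula equation has no splitting tree of height~$1$.

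\begin{example}\label{ex.cut}
Equation (*) has no splitting tree of height $2$. Every node of such a tree would carry an instance of the third clause, with its head divided into $\{v\}$ and $\{v'\}$. Thus each child requires a particular edge to leave the solution, and the two children name different edges. One of the words $00$ and $01$ then names an edge different from that named by $0$. A solution realising its condition would have two outgoing edges.
\end{example}

\section{The abstract fixed-point theorem}\label{sec.main}

This section is devoted to the following result.

\begin{theorem}[Abstract clausal fixed-point theorem]\label{thm.main}
For a clausal formula equation $\exists X\,\psi$ the following are equivalent.
\begin{enumerate}
\item[(1)] It has finite splitting height.
\item[(2)] Every abstraction of a countable structure has fewer than $2^{\aleph_0}$ minimal abstract solutions.
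\item[(3)] There are FO[LFP] formulas $\mu_1(z,\ol p),\dots,\mu_\ell(z,\ol p)$ with individual parameters $\ol p$ such that
\[
\modelsa\ \exists X\,\psi\leftrightarrow\bigvee_{i=1}^{\ell}\exists\ol p\;\psi[X\backslash\mu_i],
\]
and in every abstraction each minimal abstract solution equals $\{z\mid\mu_i(z,\ol p)\}$ for some $i$ and $\ol p$.
\item[(4)] There is an FO[LFP] formula $\mu(z)$ with $\modelsa\mu(z)\leftrightarrow\forall X\,(\psi\to X(z))$.
\end{enumerate}
For a single predicate variable, the equivalence also holds if only componentwise abstractions are admitted in (2), (3) and (4).
\end{theorem}

\begin{example}
By Example~\ref{ex.cut}, the theorem applies to (*). Parameters are needed in (3) even in standard semantics. Take an isolated vertex $b$ and edges from $a$ to infinitely many leaves. A minimal solution consists of $a$ and all leaves but one, and no such set is invariant under automorphisms.
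\end{example}

The main work lies in deriving (3) from (1). We define a hierarchy of consistency tests in FO[LFP], show that some level of it decides the existence of abstract solutions, and then find parameters which single out a given minimal solution.

\subsection{Local consistency}

The following hierarchy adapts the bounded case analysis of St\aa lmarck's method~\cite{SS,TR} and of generalised unit propagation~\cite{GK}.

\begin{definition}\label{def.K}
Let $H$ be a family of subsets of $\Omega$, let $\Delta$ be a finite set of extended clauses and let $N\subseteq\Omega$. The family $K^\Delta_0(N)$ consists of the members of $H$ that avoid $N$. The family $K^\Delta_{d+1}(N)$ consists of those $Y\in K^\Delta_0(N)$ such that, for every $F$ triggered by $Y$ in $\Delta$ and every atom $x\notin Y$, there is a $Z\supseteq Y$ with
\[
Z\cap F\neq\emptyset\quad\text{and}\quad Z\in K^\Delta_d\big(N\cup\{x\}\cup(F\setminus Z)\big).
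\]
In an abstraction we take $H=G$.
\end{definition}

Three properties follow by induction on $d$.
\begin{enumerate}
\item[(K1)] $K_d^\Delta(N)$ can only shrink when $d$, $\Delta$ or $N$ grows.
\item[(K2)] If $Y\in H$ satisfies $\Delta$ and avoids $N$, then $Y\in K_d^\Delta(N)$. (Take $Z=Y$.)
\item[(K3)] $K_d^\Delta(N\cup N')$ computed in $H$ equals $K_d^\Delta(N')$ computed in the family $\{Y\in H\mid Y\cap N=\emptyset\}$.
\end{enumerate}

\begin{lemma}\label{lem.rho}
For all finite $\Delta$ and all $d$ there is an FO[LFP] formula $\rho_d^\Delta(A,N)$, positive in $A$, which holds in an abstraction iff no member of $K_d^\Delta(N)$ contains $A$. Individual parameters of $\Delta$ become free variables of $\rho_d^\Delta$.
\end{lemma}
\begin{proof}
We omit the superscript. Define
\begin{align*}
\rho_0(A,N)&:=\exists z\,\big(N(z)\land[\lfp_{Y,x}\,A(x)](z)\big),\\
\rho_{d+1}(A,N)&:=\exists z\,\big(N(z)\land[\lfp_{Y,x}\,A(x)\lor\delta(Y,x)](z)\big).
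\end{align*}
Here $\delta(Y,x)$ is the disjunction, over the clauses of $\Delta$, of
\[
\exists\ol f\,\Big(\varphi(Y,\ol f)\land\bigwedge_{\emptyset\neq I\subseteq\{1,\dots,k\}}\rho_d\big(Y\cup F_I,\ N\cup\{x\}\cup(F\setminus F_I)\big)\Big),
\]
where $F=\{f_1,\dots,f_k\}$ and $F_I=\{f_i\mid i\in I\}$. Inductively, $Y$ and $A$ occur only positively.

The formula $\rho_0$ says that $\cl(A)$ meets $N$, as required. By the induction hypothesis, $\neg\delta(Y,x)$ says that for each $F$ triggered by $Y$ there are a nonempty $E\subseteq F$ and a set $Z\supseteq Y\cup E$ in $K_d(N\cup\{x\}\cup(F\setminus E))$. Necessarily $E=Z\cap F$, so this is the requirement of Definition~\ref{def.K} for $x$. Therefore the members of $K_{d+1}(N)$ containing $A$ are exactly the closed prefixed sets of $A(x)\lor\delta(Y,x)$ that avoid $N$. There is none iff the least closed prefixed set meets $N$.
\end{proof}

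\subsection{From local consistency to solutions}

The next lemma is the core of the proof. We state it for a growing sequence of clause sets so that it can be used again in Section~\ref{sec.general}.

\begin{lemma}\label{lem.alternative}
Let $\Delta_0\subseteq\Delta_1\subseteq\cdots$ be finite sets of extended clauses without parameters, with union $\Gamma$. At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a $d$ such that, in every abstraction and for every nonempty $N\subseteq\Omega$ with $K_d^{\Delta_d}(N)\neq\emptyset$, some closed set avoiding $N$ satisfies $\Delta_0$.
\item[(b)] In some structure there are sets $Z_s$ and finite sets $N_s,F_s$, indexed by the finite binary words, such that
\begin{enumerate}
\item[(i)] $Z_s\subseteq Z_{si}$ and $N_s\subseteq N_{si}$ for $i=0,1$;
\item[(ii)] $Z_{s0}\cap Z_{s1}$ triggers $F_s$ in $\Gamma$, and $F_s\subseteq N_{s0}\cup N_{s1}$;
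\item[(iii)] for every $s$ and every finite collection $\mathcal F$ of finite sets, some $Z\supseteq Z_s$ avoids $N_s$ and meets each member of $\mathcal F$ that it triggers in $\Gamma$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
Consider two-sorted first-order structures $(\calM,H)$ with an extensional membership relation between atoms and elements of $H$. We identify $H$ with a family of subsets of $\Omega$. For fixed $d$ and $\Delta$, Definition~\ref{def.K} is first-order in such structures. So there is a sentence $\sigma_d$ stating that $H$ is closed under binary intersections, that $\Omega\notin H$, that no member of $H$ satisfies $\Delta_0$, and that $K_d^{\Delta_d}(\emptyset)\neq\emptyset$.

If $T\cup\{\sigma_d\}$ is unsatisfiable for some $d$, then (a) holds for this $d$. Indeed, by (K3), the closed sets avoiding $N$ in a counterexample would give a model of $\sigma_d$.

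Otherwise, since $\sigma_{d+1}$ implies $\sigma_d$, there is an $\omega$-saturated model $(\calM,H)$ of $T$ and all $\sigma_d$. We work in this model, and triggering refers to $\Gamma$. Call $(Y,N)$ a \emph{position} if $N$ is finite and $Y\in K_d^{\Delta_d}(N)$ for all $d$. A position \emph{extends} $(Y,N)$ if its components contain $Y$ and $N$, respectively. By saturation there is a position, and the following holds.
\begin{quote}
(E) If $(Y,N)$ is a position, $Y$ triggers $F$ and $x\notin Y$, then there is a $Z\supseteq Y$ meeting $F$ such that $(Z,N\cup\{x\}\cup(F\setminus Z))$ is a position.
\end{quote}
To see (E), note that the requirements on $Z$ form a decreasing sequence of first-order conditions, indexed by $d$, over finitely many parameters. For large $d$, the set $F$ is triggered in $\Delta_{d+1}$, and the $d$-th condition is satisfiable because $Y\in K_{d+1}^{\Delta_{d+1}}(N)$.

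Say that a position \emph{splits} if it has extensions $(Z_0,N_0)$ and $(Z_1,N_1)$ such that $Z_0\cap Z_1$ triggers a subset of $N_0\cup N_1$. We show that every position splits. Suppose that $(A,N)$ does not.

\smallskip
\emph{Claim.} If the positions $(Z_0,N_0)$ and $(Z_1,N_1)$ extend $(A,N)$, then $(Z_0\cap Z_1,N_0\cup N_1)$ is a position.
\smallskip

Fix a finite $\Delta\subseteq\Gamma$. We prove $Z_0\cap Z_1\in K_d^\Delta(N_0\cup N_1)$ by induction on $d$, for all such pairs at once. The case $d=0$ holds because $H$ is closed under binary intersections.

For the step, let $Z_0\cap Z_1$ trigger $F$ in $\Delta$ and let $x\notin Z_0\cap Z_1$, say $x\notin Z_0$. Both $Z_0$ and $Z_1$ trigger $F$. Apply (E) to the first position with $x$, and to the second with any atom outside $Z_1$, which exists as $\Omega\notin H$. We obtain extensions $(Z_i',N_i')$ of $(Z_i,N_i)$ with $F\setminus Z_i'\subseteq N_i'$ and $x\in N_0'$.

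The set $Z'=Z_0'\cap Z_1'$ contains $Z_0\cap Z_1$, so it triggers $F$. As $(A,N)$ does not split, some $f\in F$ lies outside $N_0'\cup N_1'$. This $f$ belongs to $Z'$, so $Z'$ meets $F$. The induction hypothesis gives $Z'\in K_d^\Delta(N_0'\cup N_1')$, and
\[
N_0'\cup N_1'\supseteq N_0\cup N_1\cup\{x\}\cup(F\setminus Z').
\]
By (K1), $Z'$ is the required witness. This proves the claim.

Since $A$ does not satisfy $\Delta_0$, it triggers a set $F$ which it avoids. For each $f\in F$, (E) with $x=f$ and (K1) give a position $(Z_f,N\cup\{f\})$ with $Z_f\supseteq A$. Combining these finitely many positions with $(A,N)$ by the claim, we find that $(A,N\cup F)$ is a position. A further application of (E) yields a set which both meets and avoids $F$. This is a contradiction.

Thus every position splits. Splitting repeatedly gives positions $(Z_s,N_s)$ and sets $F_s$ with (i) and (ii). For (iii), start from $(Z_s,N_s)$ and apply (E) whenever the current set triggers a member of $\mathcal F$ that it avoids. The sets increase, so this stops after at most $|\mathcal F|$ steps.
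\end{proof}

\begin{corollary}\label{cor.complete}
If the clausal equation $\exists X\,\psi$ has finite splitting height, then there is a $d$ such that, in every abstraction and for every nonempty $N$, we have $K_d^\psi(N)\neq\emptyset$ iff some abstract solution avoids $N$.
\end{corollary}
\begin{proof}
The direction from right to left is (K2). For the converse, apply Lemma~\ref{lem.alternative} with all $\Delta_d$ equal to $\psi$, and suppose that (b) holds. By (iii) and propositional compactness, for every $s$ some solution contains $Z_s$ and avoids $N_s$. By (ii) there are instances $B_s\to F_s$ with $B_s\subseteq Z_{s0}\cap Z_{s1}$. Put $F_s^i=F_s\cap N_{si}$. By (i) this is a splitting tree of height $\omega$, contrary to the assumption. So (a) holds.
\end{proof}

\subsection{Choosing the parameters}

We now show that boundedly many facts about a solution settle all divisions of clause heads. The rank argument is modelled on the proof of definability of types in stability theory~\cite{Shelah}.

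\begin{lemma}\label{lem.cover}
Let the clausal equation $\exists X\,\psi$ have finite splitting height. There are finite sets $\chi_1(\ol p),\dots,\chi_\ell(\ol p)$ of constrained clauses, with parameters $\ol p$ in their constraints, with the following property. For every solution $S$ in any structure there is a $\chi=\chi_i(\ol p)$ such that
\begin{enumerate}
\item[(i)] $S$ satisfies $\chi$;
\item[(ii)] whenever $B\to F$ is an instance of $\psi$ and $F=F^0\cup F^1$, at least one of $B\to F^0$ and $B\to F^1$ is an instance of $\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that there is no splitting tree of the finite height $h\ge1$. Call a condition \emph{$e$-satisfiable} if every set of at most $e$ instances is satisfied by some set realising the condition. For conditions of bounded size this is first-order, since propositional satisfiability of boundedly many instances and literals depends only on which atoms coincide.

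There is an $e$ such that no structure has a labelled tree of height $h$ in which all $q_t$ are $e$-satisfiable. Otherwise first-order compactness would give a single tree with this property for all $e$, and by propositional compactness it would be a splitting tree. Fix such an $e$.

If $q$ is not $e$-satisfiable, put $\rk(q)=-1$. Otherwise let $\rk(q)$ be the largest height of a labelled tree for which all $q\cup q_t$ are $e$-satisfiable. Then $\rk(q)<h$, and the rank does not increase when $q$ grows. For conditions of bounded size, each statement $\rk(q)=j$ is first-order.

Let $\chi_q$ have as instances all $B\to F'$ such that $F'\subseteq F$ for some instance $B\to F$ of $\psi$, and
\[
\rk\big(q\cup(B,F')\big)<\rk(q).
\]
This is a finite set of constrained clauses with the coordinates of $q$ as parameters: delete positive literals from the clauses of $\psi$ in all possible ways, and add the inequality to the constraint. If $\rk(q)\ge0$, then $\chi_q$ has property (ii). For otherwise both $q\cup(B,F^0)$ and $q\cup(B,F^1)$ have rank $\rk(q)$, and joining their trees under a root labelled $B\to F$ gives a tree of height $\rk(q)+1$ for $q$.

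Given $S$, start with the empty condition $q$. As long as $S$ violates an instance $B\to F'$ of $\chi_q$, replace $q$ by $q\cup(B,F')$. The solution $S$ always realises $q$, so the rank remains nonnegative. Since each step lowers the rank, the process stops after at most $h-1$ steps. Then $\chi_q$ has properties (i) and (ii). The size of $q$ is bounded in terms of $h$ and $\psi$, so only finitely many clause sets occur, up to the values of their parameters.
\end{proof}

\subsection{Proof of the fixed-point theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
(1)$\Rightarrow$(4). Take $d$ from Corollary~\ref{cor.complete}. By Lemma~\ref{lem.rho}, the formula $\mu(z):=\rho_d^\psi(\emptyset,\{z\})$ says that no abstract solution omits $z$.

\smallskip
(1)$\Rightarrow$(3). With the same $d$ and the clause sets of Lemma~\ref{lem.cover}, put
\[
\mu_i(z,\ol p):=\big[\lfp_{Y,x}\ \rho_d^{\chi_i(\ol p)}(\emptyset,\{x\})\big](z).
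\]
The outer operator only forms the closure. It ensures that $\mu_i$ always defines a closed set, so that $\psi[X\backslash\mu_i]$ implies $\exists X\,\psi$. By Lemma~\ref{lem.minimal}, it remains to show that each minimal abstract solution $S$ is defined by some $\mu_i$.

Choose $\chi=\chi_i(\ol p)$ for $S$ by Lemma~\ref{lem.cover}, and write $S^c=\Omega\setminus S$. If $B\to F$ is an instance of $\psi$ with $B\subseteq S$, then $B\to F\setminus S$ is not an instance of $\chi$, because $S$ satisfies $\chi$. Hence $B\to F\cap S$ is one. We use this to show, for all $j$ and all nonempty $N$, that
\begin{equation}\label{eq.transfer}\tag{$\dagger$}
Y\in K_j^\chi(N)\quad\Longrightarrow\quad Y\cap S\in K_j^\psi(N\cup S^c).
\end{equation}
For $j=0$ this holds since $S$ is closed. Let $Y\in K_{j+1}^\chi(N)$, let $Y\cap S$ trigger $F$ in $\psi$, and let $x\notin Y\cap S$. Then $Y$ triggers $F\cap S$ in $\chi$. Put $x'=x$ if $x\in S$, and choose $x'\in N$ otherwise. In both cases $x'\notin Y$. So there is a $Z\supseteq Y$ which meets $F\cap S$ and belongs to
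\[
K_j^\chi\big(N\cup\{x'\}\cup((F\cap S)\setminus Z)\big).
\]
The set $Z\cap S$ contains $Y\cap S$ and meets $F$. By the induction hypothesis it belongs to $K_j^\psi(N')$, where
\[
N'=N\cup\{x'\}\cup((F\cap S)\setminus Z)\cup S^c=N\cup S^c\cup\{x\}\cup\big(F\setminus(Z\cap S)\big).
\]
This proves~\eqref{eq.transfer}.

If $x\notin S$, then $S\in K_d^\chi(\{x\})$ by (K2). If $x\in S$, then $K_d^\chi(\{x\})$ is empty. For otherwise \eqref{eq.transfer} and Corollary~\ref{cor.complete} would give an abstract solution contained in $S\setminus\{x\}$, contradicting minimality. Thus $\rho_d^\chi(\emptyset,\{x\})$ defines $S$, and as $S$ is closed, so does $\mu_i$.

\smallskip
(3)$\Rightarrow$(2). A countable structure has only countably many parameter tuples.

\smallskip
Finally we assume that (1) fails and refute both (2) and (4). By compactness and the L\"owenheim--Skolem theorem, some countable structure $\calM$ has a splitting tree of height $\omega$. (Introduce new symbols for the label of each node and for a solution realising each $q_t$.) By propositional compactness, for each $\eta\in2^\omega$ there is a solution $S_\eta$ in $\calM$ realising $q_t$ for all finite prefixes $t$ of $\eta$.

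Let $I\subseteq2^\omega$ have at least two elements, and let $s$ be their longest common prefix. Then $S_I:=\bigcap_{\eta\in I}S_\eta$ contains $B_s$ and avoids $F_s^0\cup F_s^1=F_s$. So $S_I$ is not a solution. In particular, the $S_\eta$ are pairwise incomparable and different from $\Omega$. The families
\begin{gather*}
G^-=\{\Omega\}\cup\{S_I\mid |I|\ge2\},\\
G^\eta=G^-\cup\{S_\eta\},\qquad G^+=G^-\cup\{S_\eta\mid\eta\in2^\omega\}
\end{gather*}
are closure systems. Extend each to an abstraction by using full power sets for all other sequences of arities. In $G^+$ every $S_\eta$ is a minimal abstract solution, so (2) fails.

Suppose that $\mu$ is as in (4). As $\Omega$ is countable, some atom $z$ is omitted by uncountably many $S_\eta$. For these $\eta$, the formula $\mu(z)$ is false in $G^\eta$. It is true in $G^-$, where only $\Omega$ can be a solution. Let $Q$ be given by Lemma~\ref{lem.query} for $\mu(z)$ in $G^-$.

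The closures of a set $A$ in $G^-$ and $G^\eta$ can differ only if $A\subseteq S_\eta$. If also $A\subseteq S_{\eta'}$ for some $\eta'\neq\eta$, then the closure in $G^-$ already lies in $S_\eta\cap S_{\eta'}$, and the two closures agree. Hence each member of $Q$ distinguishes $G^-$ from at most one $G^\eta$. So $\mu(z)$ is true in all but countably many $G^\eta$, a contradiction.

For a single predicate variable, we may instead extend the three families componentwise, with full power sets in all other arities. The closure of a tuple is then determined by the closures of its components. Each member of $Q$ therefore excludes only finitely many $\eta$, and the same argument applies.
\end{proof}

For a Horn equation we can take $h=1$ in Lemma~\ref{lem.cover}. The process there makes no step, so (3) holds with one formula and no parameters. We thus recover the definability of the least solution proved in~\cite{HK}.

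\begin{remark}
If $T$ is recursively enumerable, then finite splitting height is semidecidable, and the formulas in (3) and (4) can be computed whenever they exist. The numbers $h$, $e$ and $d$ are each certified by the inconsistency of an explicit first-order sentence with $T$, so they can be found by proof search.
\end{remark}

\begin{remark}
For several predicate variables, componentwise abstractions do not suffice for (2)$\Rightarrow$(1). Let $T$ be empty and consider the clauses $\neg X_1(a)$ and $X_2(a)\land E(u,v)\to X_1(u)\lor X_1(v)$. An infinite matching gives splitting trees of every height. Yet if a componentwise abstraction has a solution, then $a\notin\cl(\emptyset)$, and $(\cl(\emptyset),\cl(\emptyset))$ is the least one.
\end{remark}

\section{Arbitrary formula equations}\label{sec.general}

Lemma~\ref{lem.alternative} also yields a theorem with no syntactic hypothesis. Call a formula equation \emph{finitely based} if in every abstraction there are finitely many abstract solutions such that each abstract solution contains one of them. No uniform bound on their number is assumed.

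\begin{theorem}\label{thm.finite}
Let $\exists X\,\psi$ be a finitely based formula equation. There is an FO[LFP] formula $\rho(N)$ which, in every abstraction and for every nonempty $N$, holds iff all abstract solutions meet $N$. Moreover,
\begin{enumerate}
\item[(1)] $\modelsa\exists X\,\psi\leftrightarrow\big(\psi[X\backslash\top]\lor\exists z\,\neg\rho(\{z\})\big)$;
\item[(2)] if an abstraction has $m$ minimal abstract solutions, then each of them equals $\{z\mid\rho(\{z,f_1,\dots,f_{m-1}\})\}$ for suitable atoms $f_1,\dots,f_{m-1}$.
\end{enumerate}
\end{theorem}

\begin{example}
If the solutions of $\psi$ are closed under intersections of nonempty families, then the equation is finitely based with $m\le1$. This includes the conditions of~\cite{vanBenthem}. For an example without this closure property, let $T$ describe a partition into pairs, and let $\psi$ say that the number of pairs avoided by $X$ is different from one. Either $\cl(\emptyset)$ is a solution, or it avoids exactly one pair $\{a,b\}$. In the second case $\cl(\{a\})$ and $\cl(\{b\})$ are solutions, and every abstract solution contains one of them.
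\end{example}

Let $\Gamma$ be the countable set of all extended clauses implied by $T\cup\{\psi\}$. We use Lyndon's interpolation theorem~\cite{Lyndon}: a valid first-order implication has an interpolant in which a relation symbol other than equality occurs with a given polarity only if it does so in both the premise and the conclusion.

\begin{lemma}\label{lem.lyndon}
Let $\calM^+$ be an expansion of a structure by relations. For $i\in I$, let $A_i\subseteq\Omega$ be named in $\calM^+$, and let $N_i$ be a finite set not triggered by $A_i$ in $\Gamma$. Then $\calM^+$ has an elementary extension in which, for every $i$, some solution contains the interpretation of $A_i$ and avoids $N_i$.
\end{lemma}
\begin{proof}
Consider first one pair, $A$ and $N=\{f_1,\dots,f_k\}$. If there is no such extension, compactness gives a formula $\sigma(\ol f)$, true in $\calM^+$ and not containing $X$, with
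\[
\sigma(\ol f)\land A\subseteq X\ \models\ \psi(X)\to X(f_1)\lor\dots\lor X(f_k).
\]
On the left, $X$ occurs only positively. The added relations do not occur on the right. An interpolant $\varphi(X,\ol f)$ is therefore the body of an extended clause, and this clause belongs to $\Gamma$. Taking $X=A$ shows that $\varphi(A,\ol f)$ holds. So $A$ triggers $N$, a contradiction.

For the general case, treat the pairs one at a time along an elementary chain, naming each solution once it is found. Elementary extensions preserve the fact that $A_i$ does not trigger $N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.finite}]
We first show that $T\cup\Gamma\models\psi$. Let $A$ satisfy $\Gamma$ in $\calM$. Then $A$ triggers no finite set that it avoids, and the same is true in elementary extensions. Apply Lemma~\ref{lem.lyndon} $\omega$ times, each time to all finite sets avoided by the current interpretation of $A$, and name the solutions obtained. The union is an elementary extension $(\calM',A')$ in which every finite set avoided by $A'$ is avoided by a solution containing $A'$.

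The supersets of $A'$ form a closure system. Let $S_1,\dots,S_r$ be solutions in it such that every solution in it contains one of them. If $A'$ were not a solution, we could choose $f_i\in S_i\setminus A'$ for each $i$. A solution containing $A'$ and avoiding $\{f_1,\dots,f_r\}$ would then contain no $S_i$. So $A'$ is a solution, and hence so is $A$.

By compactness, some finite $\Delta_0\subseteq\Gamma$ is equivalent to $\psi$ over $T$. Exhaust $\Gamma$ by finite sets $\Delta_0\subseteq\Delta_1\subseteq\cdots$ and apply Lemma~\ref{lem.alternative}.

Suppose that (b) holds. By (iii) with $\mathcal F=\{N_s\}$, the set $Z_s$ does not trigger $N_s$. Name all $Z_s$. Lemma~\ref{lem.lyndon} gives an elementary extension, in which (i) and (ii) persist, with solutions $S_j$ containing $Z_{1^j0}$ and avoiding $N_{1^j0}$ for all $j\in\omega$. Let $J\subseteq\omega$ have at least two elements, and put $s=1^{\min J}$. Then $\bigcap_{j\in J}S_j$ contains $Z_{s0}\cap Z_{s1}$ and avoids $N_{s0}\cup N_{s1}$. It triggers and avoids $F_s$, so it is not a solution. The $S_j$ are therefore infinitely many minimal solutions in the closure system they generate. This contradicts the hypothesis.

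So (a) holds for some $d$. Since every solution satisfies $\Delta_d$, (K2) and Lemma~\ref{lem.rho} show that $\rho(N):=\rho_d^{\Delta_d}(\emptyset,N)$ is as required. Statement (1) holds because a solution either equals the closed set $\Omega$ or omits an atom. For (2), let $R_1,\dots,R_m$ be the minimal abstract solutions, and choose $f_i\in R_i\setminus R_m$ for $i<m$. Every abstract solution contains some $R_i$. Hence $R_m$ is the least one avoiding $\{f_1,\dots,f_{m-1}\}$, and the stated formula defines it.
\end{proof}

\section{Applications to clause classes}\label{sec.classes}

\subsection{Two and three positive literals}

\begin{corollary}\label{cor.two}
If a clausal formula equation has finite splitting height and at most two positive literals per clause, then Theorem~\ref{thm.main}(3) holds with unnested formulas.
\end{corollary}
\begin{proof}
Let $\chi_i'(\ol p)$ be the Horn clause set whose instances are the instances of $\chi_i(\ol p)$ with at most one atom in the head. It is obtained by adding equality constraints. Let $\mu_i$ be the unnested fixed point of the formula saying that $Y$ triggers $\{x\}$ in $\chi_i'(\ol p)$.

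Let $S$ be a minimal abstract solution and choose $i,\ol p$ by Lemma~\ref{lem.cover}. Every head of $\psi$ is a union of two sets of size at most one, so $\chi_i'(\ol p)$ implies $\psi$ in the structure at hand. The set defined by $\mu_i$ is closed and satisfies the instances of $\chi_i'(\ol p)$ with nonempty heads. It lies in $S$, so it satisfies the remaining ones too. It is thus an abstract solution and equals $S$. The equivalence in (3) follows as before.
\end{proof}

\begin{theorem}\label{thm.nesting}
Over a suitable theory $T$ there is a clausal formula equation of finite splitting height, with one unary predicate variable and at most three positive literals per clause, which is not equivalent to any unnested sentence over componentwise abstractions.
\end{theorem}
\begin{proof}
Let $\calM$ be the tree $\{1,2,3\}^*$ with the strict prefix order $<$, and let $T$ be its complete theory. Write $v_1,v_2,v_3$ for the children of $v$, and $v',v''$ for its two siblings. These relations are first-order definable. Let $\psi$ consist of the clauses
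\begin{align*}
&X(v_1)\lor X(v_2)\lor X(v_3)&&\text{for the root $v$},\\
&X(v')\land X(v'')\to X(v_1)\lor X(v_2)\lor X(v_3)&&\text{for all other $v$},\\
&X(u)\to X(v')&&\text{for $v<u$ and $v'$ a sibling of $v$},\\
&X(u)\land X(v)\to\bot&&\text{for $v<u$}.
\end{align*}
Let $A_v$ be the set of siblings of nodes $\le v$.

In any model of $T$, a solution containing exactly one child $w$ of $v$ equals $A_v\cup\{w\}$. Indeed, the third clause forces $A_v$ and excludes the proper descendants of children of $v$. The fourth excludes the nodes $\le v$ and the proper descendants of members of $A_v$. Now the root of a splitting tree has the three children of some $v$ as its head, and one of its two parts has two elements. The corresponding condition is realised by at most one solution, so it cannot be split again. Hence there is no splitting tree of height $2$.

In $\calM$ put $C_j=A_{1^j}$ and $S=\bigcup_jC_j=\{1^i2,\,1^i3\mid i\in\omega\}$. Then $S$ is a solution, while $M$ and the sets $C_j$ are not. Consider the componentwise abstractions given in arity one by
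\[
G=\{M\}\cup\{C_j\mid j\in\omega\}\quad\text{and}\quad G'=G\cup\{S\},
\]
and by full power sets in all other arities. The equation is false in $G$ and true in $G'$.

Let $R$ be the value in $G'$ of a simultaneous fixed point with a first-order body and individual parameters. Suppose that some component of $R$ equals $S$. Choose $j$ so large that no parameter is a proper descendant of $1^j$, and every component of the form $C_i$ has $i\le j$. Let $\pi$ range over the automorphisms of $\calM$ that move only proper descendants of $1^j$. Each $\pi R$ is prefixed, so $\bigcap_\pi\pi R$ is prefixed. In this intersection, components equal to $S$ become $C_j$ and the other unary components are unchanged. It is therefore closed and properly contained in $R$, a contradiction.

So $R$ is closed in $G$, and it is also the value of the fixed point there. Consequently no unnested sentence distinguishes the two abstractions.
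\end{proof}

\subsection{Dual-Horn formula equations}

\begin{corollary}\label{cor.dual}
Let $T$ be empty. No FO[LFP] sentence is equivalent, over all componentwise abstractions, to the dual-Horn formula equation
\[
\exists X\,\big(\neg X(a)\land\forall u,v\,(E(u,v)\to X(u)\lor X(v))\big).
\]
\end{corollary}
\begin{proof}
The second clause has splitting trees of every height: take an infinite matching and divide its $j$-th edge at level $j$. If the equation had an FO[LFP] equivalent, negating it and replacing $a$ by a variable would give a formula as in Theorem~\ref{thm.main}(4) for that clause.
\end{proof}

It follows that the abstract dual-Horn theorem stated in the arXiv version of~\cite{HK} does not hold for all abstractions. Its proof passes from relations to their complements, which need not be closed. The standard-semantics case of that theorem and the abstract Horn theorem are unaffected.

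\section{Related Work}\label{sec.related}

\paragraph{Fixed-point theorems.}
Ackermann's lemma~\cite{Ackermann} was extended to recursive conditions by Nonnengart and Sza{\l}as~\cite{NS}, and to simultaneous fixed points in abstract domains by Hetzl and Kloibhofer~\cite{HK}. Van Benthem~\cite{vanBenthem} showed that a first-order condition is closed under intersection exactly when it can be written as $\forall\ol x\,(\varphi(X,\ol x)\to X(\ol x))$ with $\varphi$ positive in $X$. These results produce a least solution by an unnested fixed point. Our theorems allow incomparable minimal solutions, at the price of parameters and nesting. The first step in the proof of Theorem~\ref{thm.finite} is an analogue of van Benthem's preservation theorem.

\paragraph{Second-order quantifier elimination.}
Achammer, Hetzl and Schmidt~\cite{AHS} extract fixed-point witnesses for non-Horn clause sets from successful runs of the SCAN algorithm. They work in standard semantics, and a successful run provides a first-order equivalent of the equation. Finite splitting height does not require such an equivalent, since it includes all Horn equations. On the other hand, our necessity results concern abstract semantics only.

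\paragraph{Definability theory.}
Kueker~\cite{Kueker}, Chang~\cite{Chang} and Makkai~\cite{Makkai} derive first-order definability with parameters from bounds on the number of all solutions. Our results follow this pattern for minimal solutions and fixed-point definitions. The construction of continuum many objects from a binary tree and the use of a finite tree rank are standard in that area and in stability theory~\cite{Shelah}.

\paragraph{Local consistency.}
Nested case distinctions of bounded depth are the basis of St\aa lmarck's method~\cite{SS}, which Thakur and Reps~\cite{TR} parametrised by an abstract domain. Gwynne and Kullmann~\cite{GK} study the related hierarchy of generalised unit propagation. Corollary~\ref{cor.complete} gives a condition on a first-order clause set under which one fixed depth of such a procedure is complete for all structures and all abstract domains.

\section{Conclusion}

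With parameters and nested fixed points, the abstract fixed-point theorem extends from Horn clause sets to exactly those clause sets that have finite splitting height. In every other case, some abstraction of a countable structure has continuum many minimal solutions. For a single predicate variable, this abstraction can be chosen componentwise. Beyond clause sets, we have shown that being finitely based is sufficient for elimination and for definability of the minimal solutions. A necessary and sufficient condition for arbitrary formula equations remains open.

\begin{thebibliography}{99}
\bibitem{AHS} F.~Achammer, S.~Hetzl and R.~A. Schmidt. Computing witnesses using the SCAN algorithm. arXiv:2604.27939, 2026.
\bibitem{Ackermann} W.~Ackermann. Untersuchungen \"uber das Eliminationsproblem der mathematischen Logik. \emph{Mathematische Annalen} 110:390--413, 1935.
\bibitem{vanBenthem} J.~van Benthem. Minimal predicates, fixed-points, and definability. \emph{Journal of Symbolic Logic} 70(3):696--712, 2005.
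\bibitem{Bjorner} N.~Bj{\o}rner, A.~Gurfinkel, K.~McMillan and A.~Rybalchenko. Horn clause solvers for program verification. In \emph{Fields of Logic and Computation II}, pages 24--51. Springer, 2015.
\bibitem{Chang} C.~C. Chang. Some new results in definability. \emph{Bulletin of the AMS} 70:808--813, 1964.
\bibitem{CK} C.~C. Chang and H.~J. Keisler. \emph{Model Theory}. Third edition, North-Holland, 1990.
\bibitem{Cousot} P.~Cousot and R.~Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. In \emph{POPL}, pages 238--252, 1977.
\bibitem{GK} M.~Gwynne and O.~Kullmann. Generalising unit-refutation completeness and SLUR via nested input resolution. arXiv:1204.6529, 2013.
\bibitem{HK} S.~Hetzl and J.~Kloibhofer. An abstract fixed-point theorem for Horn formula equations. \emph{ACM Transactions on Computational Logic}, 2025, doi:10.1145/3779416. arXiv:2511.08162.
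\bibitem{Kueker} D.~W. Kueker. Generalized interpolation and definability. \emph{Annals of Mathematical Logic} 1:423--468, 1970.
\bibitem{Lyndon} R.~C. Lyndon. An interpolation theorem in the predicate calculus. \emph{Pacific Journal of Mathematics} 9:129--142, 1959.
\bibitem{Makkai} M.~Makkai. On a generalization of a theorem of E.~W. Beth. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 15:227--235, 1964.
\bibitem{NS} A.~Nonnengart and A.~Sza{\l}as. A fixpoint approach to second-order quantifier elimination with applications to correspondence theory. In \emph{Logic at Work}. Physica-Verlag, 1998.
\bibitem{SS} M.~Sheeran and G.~St\aa lmarck. A tutorial on St\aa lmarck's proof procedure for propositional logic. \emph{Formal Methods in System Design} 16:23--58, 2000.
\bibitem{Shelah} S.~Shelah. \emph{Classification Theory}. Second edition, North-Holland, 1990.
\bibitem{TR} A.~V. Thakur and T.~W. Reps. A generalization of St\aa lmarck's method. In \emph{SAS}, pages 334--351. Springer, 2012.
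\end{thebibliography}

\end{document}
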